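# Optimal agnostic learning from Hamming scores and other aggregate feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that predicts a sequence, a list or a matching is often told only the total score of its prediction. Erez and Koren (2025) showed that sparse rewards make a large number of items nearly harmless when each item's reward is revealed, and left open the case where only the sum is revealed. We study this question for arbitrary action and reward sets. We define a constant $D$ through an optimal design problem, and show that $(2D+o(1))\ln N/\varepsilon^2$ scores suffice to find an $\varepsilon$-optimal predictor among $N$. The constant is exact for every problem with binary scores, and for sequences, permutations and fixed-size sets scored by overlap. For sequences of length $n$ over $m$ labels, the Hamming score asymptotically needs $4(1-1/m)^2$ times as many examples as full supervision, whatever the length. For $N\ge m^8$ and $\varepsilon\le1/16$, we determine its sample complexity up to universal constants.

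## 1 Introduction

Structured predictions are commonly evaluated by one number. A tagger is given its accuracy on a sentence, and a recommender that protects its users may learn how many suggestions were bought but not which ones. This is called *full-bandit* feedback. General methods for linear bandits handle it at a cost proportional to the dimension, which is $nm$ for sequences of length $n$ over $m$ labels.

When a single label is predicted, this cost can be avoided. Erez et al. (2024) showed that the number of labels affects only a lower order term of the sample complexity. Erez and Koren (2025) extended this to lists of $L$ out of $K$ items whose rewards sum to at most $s$, and Erez et al. (2026) sharpened both results. Their list algorithms see the reward of every chosen item. If only the sum is seen, a frequently rewarded item becomes noise in the measurement of all the others. Erez and Koren (2025) left this case open, describing the extension as seemingly "highly non-trivial". We consider the problem for general action sets:

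> *How many examples are needed to compete with $N$ predictors, if each example reveals only the score of one prediction?*

### 1.1 Prior and new results

| Feedback | Previous upper bound | This paper |
|---|---|---|
| Any $d$-dimensional score in $[0,1]$ | $O(d/\varepsilon^2)$ | at most $(2D+o(1))/\varepsilon^2$ |
| Any binary score | $O(d/\varepsilon^2)$ | $(2D+o(1))/\varepsilon^2$ |
| Hamming score, $\varepsilon\to0$ | $O(nm/\varepsilon^2)$ | $(2(1-\frac1m)^2+o(1))/\varepsilon^2$ |
| Hamming score, $\varepsilon\le\frac1{16}$, $N\ge m^8$ | $O(nm/\varepsilon^2)$ | $\Theta\left(\frac{m}{n\varepsilon\ln(1+\varepsilon m/n)}\right)$ |

*Table 1: Sample complexity divided by $\ln N$, at constant confidence.*

The earlier bounds in Table 1 follow from the $O(\sqrt{dT\ln N})$ regret bound of Bubeck et al. (2012) by online-to-batch conversion. When item rewards are visible, Erez et al. (2026) obtain
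$$\tilde O\left(\left(\frac{s\min\{s,L\}}{\varepsilon^2}+\frac{K\min\{s,L\}}{L\varepsilon}\right)\ln N\right),$$
where $\varepsilon$ is measured in total reward. Taking $s=L=1$ settles sequences of length one up to logarithmic factors.

Our main result, Theorem 1, replaces the dimension $d$ by a constant $D\le d$. This constant is the product of the variance of a random action's score and an effective dimension, minimized over the distribution of that action. We prove that it is exact for binary scores and for symmetric problems.

For sparse rewards, Corollary 9 determines the leading term for *every* family of actions, exactly when $s=1$ and up to constants when $s=O(1)$. The answer depends on the family. The leading term does not grow with $K$ for lists, but it is linear in $K$ for some families of pairs.

For Hamming scores, Theorems 7 and 12 give two regimes. The sample complexity is of order $\ln N/\varepsilon^2$ when $\varepsilon\le n/m$. For larger $\varepsilon$ it is $m\ln N/(n\varepsilon)$ divided by a logarithm, so longer sequences make learning easier.

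We build on the work of Acharya and Suresh (2020) on overfitting a fixed test set with Hamming queries. They use random relabelings to show that uniform labels are the hardest, and then exploit the variance, about $n/m$, of a match count. Their correlated queries save a factor $m$ over the independent queries of Feldman et al. (2019). We carry these ideas over to learning from fresh examples.

Several other ingredients are borrowed:

- The linear estimator is standard (Dani et al., 2007; Swaminathan et al., 2017), and our duality argument follows Kiefer and Wolfowitz (1960).
- Multiplicative weights were used to control variances by Erez et al. (2026). Choosing the exploration distribution from the current weights is the principle of Lattimore and Szepesvári (2020).
- The logarithmic deviation bound is in the style of Catoni (2012).
- The lower bounds combine random expert advice (Kale, 2014) with the strong converse method of Arimoto (1973).

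We do not study regret, and our running times are linear in $N$. For scores that are neither binary nor symmetric, we do not claim that $D$ is exact.

**Organization.** Section 2 defines the problem and states the main theorem. Section 3 identifies the hardest distributions, and Section 4 describes the algorithms informally. Sections 5 and 6 analyze them for small and large $\varepsilon$. Section 7 treats sparse rewards, and Section 8 proves the lower bounds.

## 2 Problem formulation

A *score model* consists of a finite action set $A$, an outcome set $\mathcal Z$, and, for each pair $(a,z)$, the law of a score $R\in[0,1]$ with mean $g(a,z)$. The model is *binary* if $R\in\{0,1\}$ always. In the *Hamming model*, $A=\mathcal Z=[m]^n$ with $m\ge2$, and
$$R=h(a,z):=\frac{H(a,z)}n,\qquad H(a,z):=|\{i:a_i=z_i\}|.$$

Let $\Pi$ be a class of at most $N$ predictors $\pi:\mathcal X\to A$. In round $t$, a pair $(x_t,z_t)$ is drawn independently from an unknown distribution. The learner sees $x_t$, chooses any query $a_t\in A$, and receives its score $R_t$. Let $\mathrm{acc}(\pi):=\mathbb E\,g(\pi(x),z)$, and let $\pi^*$ maximize it over $\Pi$.

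As in Erez and Koren (2025), the learner must output $\hat\pi\in\Pi$ such that $\mathrm{acc}(\hat\pi)\ge\mathrm{acc}(\pi^*)-\varepsilon$ with probability at least $1-\delta$. Let $T(N,\varepsilon,\delta)$ be the least number of rounds for which every such class has a learner that succeeds on every distribution. We write $\mathbb E_t$ for expectation given the rounds before $t$.

**Unscored inputs.** We charge only for scores, and give the learner the marginal distribution of $x$. The algorithms use it only to compute $\mathbb E\,c(\pi(x))$ for the centering function $c$ defined below, which can also be estimated from unscored inputs. In all symmetric models and in Corollary 9(b), $c$ is constant and the marginal is not needed.

### 2.1 The design constant

Let $\Theta\subset[0,1]^A$ be the closed convex hull of the functions $g(\cdot,z)$, and let $V$ be the span of $\Theta-\Theta$. We assume that $V$ contains a nonconstant function, since otherwise no scores are needed. Let the coordinates of $\phi:A\to\mathbb R^d$ form a basis of $V$.

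A *design* consists of a distribution $\lambda$ on $A$ with full support, a function $c\in\Theta$, and a vector $u\in\mathbb R^d$. With $M:=\sum_a\lambda_a\phi(a)\phi(a)^\top$, let
$$\sigma^2:=\sup_z\sum_a\lambda_a\,\mathbb E\left[(R-c(a))^2\mid a,z\right],\qquad G:=\max_{b\in A}\,(\phi(b)-u)^\top M^{-1}(\phi(b)-u).$$
Define
$$D:=\inf_{\lambda,c,u}\ \sigma^2G .$$
The Kiefer–Wolfowitz theorem states that $\inf_\lambda G=d$ when $u=0$, so $D\le d$.

We call a model *symmetric* if the following hold.

1. $A$ and $\mathcal Z$ are finite spanning subsets of $\mathbb R^d$, $|A|\ge2$, and $R=c+\langle a,z\rangle$ for a constant $c$.
2. A group of orthogonal maps permutes each of $A$ and $\mathcal Z$ transitively.
3. The only vectors fixed by the stabilizer of an action $a$ are the multiples of $a$.

In such a model, all actions have the same norm $\|a\|$ and all outcomes have the same norm $\|z\|$.

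**Theorem 1.** *Fix a score model and $\delta\in(0,1)$. As $\varepsilon\to0$ and $N\to\infty$, at any relative rate,*
$$T(N,\varepsilon,\delta)\le(2D+o(1))\frac{\ln N}{\varepsilon^2}.$$
*Equality holds if the model is binary or symmetric. For a symmetric model, $D=\|a\|^2\|z\|^2$.*

The upper bound is proved in Section 5, and the proof is completed in Section 8.

## 3 Reduction to average case

We look for one distribution of outcomes whose small perturbations are as hard as the worst case. A *perturbation of strength $\tau$* consists of a distribution $\nu$ on $A$, finitely supported score laws $Q_a$, and functions $\zeta_{a,b}$ of the score, with two properties.

First, for each $b\in A$ and all small $t>0$, there is a distribution of outcomes under which the score of every $a$ has law $(1+t\zeta_{a,b})Q_a$. Second, for every $a$,
$$\mathbb E_{b\sim\nu}\,\zeta_{a,b}=0,\qquad \mathbb E_{b\sim\nu}\mathbb E_{Q_a}\zeta_{a,b}^2\le1,\qquad \mathbb E_{b\sim\nu}\mathbb E_{Q_b}\left[R\,\zeta_{b,b}(R)\right]=\tau.\tag{1}$$
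Thus a random action $b$ gains $t\tau$ on average, while every fixed query sees an average $\chi^2$ divergence of at most $t^2$.

In a symmetric model, the uniform distribution is the hardest.

**Lemma 2.** *In a symmetric model, the design with uniform $\lambda$, constant $c$ and $u=0$ has $G=d$ and $\sigma^2G=\|a\|^2\|z\|^2$. There is also a perturbation of strength $\|a\|\|z\|$.*

*Proof.* Let $z$ and $b$ be uniform on $\mathcal Z$ and $A$. The vector $\mathbb Ez$ is fixed by the group, so it is a multiple of each action. A nonzero multiple would make that action a fixed point, contradicting transitivity. Hence $\mathbb Ez=0$.

The matrix $\Sigma=\mathbb Ezz^\top$ commutes with the group. Therefore $\Sigma a$ is fixed by the stabilizer of $a$, and $a$ is an eigenvector. The eigenvalue is the same for all actions, and the actions span $\mathbb R^d$, so $\Sigma=\|z\|^2I/d$. Likewise, $\mathbb Eb=0$ and $\mathbb Ebb^\top=\|a\|^2I/d$. Taking $\phi(a)=a$ gives $G=d$ and $\sigma^2=\|a\|^2\|z\|^2/d$.

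Let $Q_a$ be the law of the score of $a$ under uniform $z$. It has mean $c$ and variance $\sigma^2$. The stabilizer of $a$ preserves this score, so $\mathbb E[z\mid R]$ is a multiple of $a$. Its inner product with $a$ is $R-c$, and hence
$$\mathbb E[z\mid R]=\frac{R-c}{\|a\|^2}\,a.$$
Now give $z$ the density $1+t\sqrt d\,\langle b,z\rangle/\sigma$ with respect to the uniform distribution. The score of $a$ then has law $(1+t\zeta_{a,b})Q_a$, where
$$\zeta_{a,b}(R)=\frac{\sqrt d}{\sigma}\cdot\frac{\langle a,b\rangle}{\|a\|^2}(R-c).$$
Since $\mathbb E_b\langle a,b\rangle^2=\|a\|^4/d$, (1) holds with $\tau=\sigma\sqrt d=\|a\|\|z\|$. ∎

**Corollary 3.** *The following models are symmetric, so $T(N,\varepsilon,\delta)=(2D+o(1))\ln N/\varepsilon^2$ in each.*

1. *The Hamming model, with $D=(1-1/m)^2$.*
2. *Permutations of $n\ge2$ items, scored by the fraction of correct positions, with $D=(1-1/n)^2$.*
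3. *Lists of $L<K$ items, scored by the fraction lying in a set of exactly $s<K$ items, with $D=\frac sL(1-\frac sK)(1-\frac LK)$.*

*Proof.* Encode a sequence by its $n\times m$ indicator array, subtract $1/m$ from every entry, and divide by $\sqrt n$. These vectors span the arrays with zero row sums, and $\langle a,z\rangle=h(a,z)-1/m$. The group permutes the positions, and permutes the labels separately at each position. An array fixed by the stabilizer of $a$ takes one value on the entries selected by $a$ and one value elsewhere. Its row sums are zero, so it is a multiple of $a$.

The same argument applies to $(P-J/n)/\sqrt n$ under row and column permutations, where $P$ is a permutation matrix and $J$ is the all-ones matrix. It also applies to centered indicator vectors of sets, divided by $\sqrt L$, under permutations of $[K]$. Computing the norms gives $D$. ∎

For comparison, suppose that the whole sequence $z_t$ is revealed. By Hoeffding's inequality and a union bound, maximizing empirical accuracy needs at most $(\frac12+o(1))\ln N/\varepsilon^2$ examples. This is optimal: restricting to two constant sequences gives the case $n=1$, $m=2$ of Corollary 3, where the score reveals the label. The asymptotic price of Hamming feedback is therefore exactly $4(1-1/m)^2$, which equals one for binary sequences.

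For binary scores, a minimax argument takes the place of symmetry.

**Lemma 4 (Appendix B).** *For every $\eta>0$, a binary model has a perturbation of strength at least $\sqrt D-\eta$.*

## 4 Overview of the algorithms

Fix a design, and let $k(b,a):=(\phi(b)-u)^\top M^{-1}\phi(a)$. If $a\sim\lambda$, then $k(b,a)(R-c(a))$ estimates $g(b,z)-c(b)$, up to a shift common to all $b$. One query therefore evaluates every predictor.

In the Hamming model, a uniform query has score variance $(m-1)/(nm^2)$, and the dimension is $n(m-1)$. Their product is less than one. Uniform queries do not attain this product, however. For an accurate predictor, $k(b,a)$ and $R-c$ are large on the same rare queries, and the second moment of their product is of order $1+m/n$.

We correct this by drawing $a$ in proportion to $\lambda_ak(b,a)^2$. The importance weight then cancels $k(b,a)^2$ in the second moment, which leaves $\sigma^2G$. To serve all predictors, we average this rule over a distribution $w$ on $\Pi$. This controls only the $w$-average of the second moments, so we increase the weight of every predictor whose estimates have been large. No predictor can then accumulate much more than the average.

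For large $\varepsilon$, the range of the estimates also matters. In the Hamming model the range is of order $nm$, but the part of an estimate outside $[0,2m/n]$ has constant second moment. We treat that part separately.

## 5 Small $\varepsilon$

Let $\|k\|_\infty:=\max_{a,b}|k(b,a)|$.

**Theorem 5.** *Fix a design and $\alpha\in(0,1)$. Let $\ell=\ln(3N/\delta)$ and $\ell_0=\ln(3/\delta)$. With probability at least $1-\delta$, the algorithm in Figure 1 satisfies*
$$\mathrm{acc}(\pi^*)-\mathrm{acc}(\hat\pi)\le\sqrt{\frac{1+\alpha}{1-\alpha}\cdot\frac{2\sigma^2G}{T}}\left(\sqrt\ell+\sqrt{\ell_0}\right)+\frac{6\|k\|_\infty\ell}{\alpha^{3/2}T}.$$

> **Algorithm $\mathcal A^{\rm small}$**
>
> **Queries.** Let $w_1$ be uniform on $\Pi$, and let $B=\|k\|_\infty/\alpha$. For $t=1,\dots,T$:
>
> 1. Let $v_t(a)=\sum_\pi w_t(\pi)k(\pi(x_t),a)^2$ and $G_t=\sum_a\lambda_av_t(a)$.
> 2. Query $a_t\sim p_t$, where $p_t(a)=\lambda_a\left(1+(1-\alpha)\frac{v_t(a)-G_t}{G}\right)$.
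> 3. Let $Z_t(\pi)=\frac{\lambda_{a_t}}{p_t(a_t)}\,k(\pi(x_t),a_t)\,(R_t-c(a_t))$.
> 4. Set $w_{t+1}(\pi)\propto w_t(\pi)\left(1+\alpha Z_t(\pi)^2/B^2\right)$.
>
> **Predict.** Output a maximizer of $\mathbb E\,c(\pi(x))+\frac1T\sum_tZ_t(\pi)$.

*Figure 1: The algorithm for a general score model.*

The analysis uses the convex function $\psi(y):=y-\ln(1+y)$. Its power series gives $\psi(y)\le y^2/(2(1-|y|))$ for $|y|<1$.

**Lemma 6 (Appendix A.1).** *For bounded adapted variables, each of the following conclusions holds with probability at least $1-\delta$.*

*(a) If $w_1$ is uniform, $w_{t+1}(\pi)\propto w_t(\pi)e^{Y_t(\pi)}$, and $\sum_\pi w_t(\pi)\mathbb E_te^{Y_t(\pi)}\le e^\kappa$ always, then $\sum_tY_t(\pi)\le\kappa T+\ln(N/\delta)$ for all $\pi$.*

*(b) If $Y_t>-1$ always, then $\sum_t(Y_t-\mathbb E_tY_t)\le\sum_t\psi(Y_t)+\ln(1/\delta)$.*

*Proof of Theorem 5.* Since $\sum_a\lambda_ak(b,a)^2\le G$ for every $b$, we have $G_t\le G$. Hence $p_t$ is a distribution, and
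$$p_t(a)\ge\alpha\lambda_a,\qquad p_t(a)\ge(1-\alpha)\lambda_av_t(a)/G .$$
The first inequality gives $|Z_t(\pi)|\le B$. The second gives
$$\sum_\pi w_t(\pi)\mathbb E_tZ_t(\pi)^2=\mathbb E_t\sum_a\frac{\lambda_a^2v_t(a)}{p_t(a)}\,\mathbb E\left[(R-c(a))^2\mid a,z_t\right]\le\frac{\sigma^2G}{1-\alpha}=:D'.\tag{2}$$

Write $g(a,z)-c(a)=\phi(a)^\top\vartheta_z$. Then
$$\sum_a\lambda_ak(b,a)\phi(a)^\top\vartheta_z=g(b,z)-c(b)-u^\top\vartheta_z,$$
and therefore
$$\mathbb E_tZ_t(\pi)=\mathrm{acc}(\pi)-\mathbb E\,c(\pi(x))-u^\top\mathbb E\vartheta_z.\tag{3}$$
The last term does not depend on $\pi$.

Apply Lemma 6(a) with $\kappa=\alpha D'/B^2$, and use $\ln(1+y)\ge y/(1+\alpha)$ on $[0,\alpha]$. With probability at least $1-\delta/3$, every $\pi$ satisfies
$$\sum_tZ_t(\pi)^2\le S:=(1+\alpha)\left(TD'+B^2\ell/\alpha\right).$$
Next apply Lemma 6(b) to $\eta Z_t(\pi)$, where $1/\eta=B+\sqrt{S/(2\ell)}$, and take a union bound. Outside a further event of probability $\delta/3$, every $\pi$ satisfies
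$$\sum_t\left(Z_t(\pi)-\mathbb E_tZ_t(\pi)\right)\le\frac{\eta S}{2(1-\eta B)}+\frac\ell\eta=\sqrt{2S\ell}+B\ell.$$
The same argument for $-Z_t(\pi^*)$ needs no union bound. It gives $\sqrt{2S\ell_0}+B\ell_0$ outside another event of probability $\delta/3$.

By (3) and the choice of $\hat\pi$,
$$T\left(\mathrm{acc}(\pi^*)-\mathrm{acc}(\hat\pi)\right)\le\sqrt{2S}\left(\sqrt\ell+\sqrt{\ell_0}\right)+2B\ell.$$
The theorem follows from $\sqrt{2S}\le\sqrt{2(1+\alpha)TD'}+2B\sqrt{\ell/\alpha}$. ∎

To obtain the upper bound in Theorem 1, fix $D''>D$. Choose a design and $\alpha$ with $\frac{1+\alpha}{1-\alpha}\sigma^2G<D''$, and let $T=\lceil2D''\ln N/\varepsilon^2\rceil$. The first term in Theorem 5, divided by $\varepsilon$, tends to a number less than one. The second term is $O(\varepsilon^2)$.

## 6 Large $\varepsilon$

For Hamming scores, the second term of Theorem 5 costs order $nm\ln N/\varepsilon$ rounds. We now replace it with the optimal quantity.

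**Theorem 7.** *In the Hamming model, for all $\varepsilon\in(0,1)$ and $\delta\le1/2$,*
$$T(N,\varepsilon,\delta)=O\left(\frac{m}{n\varepsilon}\left(\frac{\ln(N/\delta)}{\ln(1+\varepsilon m/n)}+\ln\frac1\delta\right)\right).$$
*The algorithm takes time $N\cdot\mathrm{poly}(n,m)$ per round.*

**The queries.** Let $\rho=n/m$. We use the design of Lemma 2 with $\alpha=1/2$. Then $k(b,a)=m(H(a,b)-\rho)$ and $G_t=G$, so
$$Z_t(\pi)=\frac{\lambda_{a_t}}{p_t(a_t)}\cdot\frac{\left(H(a_t,\pi(x_t))-\rho\right)\left(H(a_t,z_t)-\rho\right)}{\rho}.\tag{4}$$
The query is easy to sample. With probability $1/2$ it is uniform. Otherwise, draw $\pi\sim w_t$, draw $i$ from $\mathrm{Bin}(n,1/m)$ reweighted by $(i-\rho)^2$, and query a uniform sequence that agrees with $\pi(x_t)$ in exactly $i$ positions.

> **Algorithm $\mathcal A^{\rm large}$**
>
> **Queries.** Let $w_1$ be uniform, $B=2/\rho$, and $\eta=\ln(1+\varepsilon B)/(2B)$. For $t=1,\dots,T$:
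>
> 1. Query and compute $Z_t(\pi)$ as in steps 1–3 of Figure 1, with $\alpha=1/2$.
> 2. Let $X_t(\pi)$ be the point of $[0,B]$ nearest to $Z_t(\pi)$, and let $W_t(\pi)=Z_t(\pi)-X_t(\pi)$.
> 3. Let $W'_t(\pi)$ be the point of $[-1/\varepsilon,1/\varepsilon]$ nearest to $W_t(\pi)$.
> 4. Set $w_{t+1}(\pi)\propto w_t(\pi)\exp\left(\psi(\eta X_t(\pi))\right)$.
>
> **Predict.** Output a maximizer of $\sum_t\left(X_t(\pi)+W'_t(\pi)\right)$.

*Figure 2: The algorithm for Hamming scores.*

**Lemma 8 (Appendix A.2).** *For all $b,z\in[m]^n$ and uniform $a$,*
$$\mathbb E\,\mathrm{dist}\Big((H(a,b)-\rho)(H(a,z)-\rho),\,[0,1]\Big)^2\le20\rho^2.$$

*Proof of Theorem 7.* Let $\ell=\ln(8N/\delta)$ and $\ell_0=\ln(8/\delta)$, and take
$$T\ge\frac{\ell}{\eta\varepsilon}+\frac{2B\ell_0}{\varepsilon}.$$
The inequality $2ye^y\le e^{2y}-1$ for $y\ge0$ gives $\eta e^{\eta B}\le\varepsilon/2$. In particular, $T\varepsilon^2\ge\ell$.

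We first control $W_t$. Since $\lambda_a/p_t(a)\le2$, (4) and Lemma 8 give $\mathbb E_tW_t(\pi)^2\le40$ for every $\pi$. As $|W_t-W'_t|\le\varepsilon W_t^2/4$, clipping changes the conditional mean by at most $10\varepsilon$. Also, $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb E_t\exp\left(\pm\varepsilon(W'_t-\mathbb E_tW'_t)\right)\le e^{40\varepsilon^2}.$$
By Markov's inequality, outside an event of probability $2Ne^{-T\varepsilon^2}\le\delta/4$, every $\pi$ satisfies
$$\Big|\sum_t\left(W'_t(\pi)-\mathbb E_tW_t(\pi)\right)\Big|\le51\varepsilon T.\tag{5}$$

We next control $X_t$. We have $|X_t|\le|Z_t|$, and the right side of (2) is at most $2$. Since $e^{\psi(y)}\le1+y^2e^y/2$ for $y\ge0$, Lemma 6(a) applies with $\kappa=\eta^2e^{\eta B}\le\eta\varepsilon/2$. Outside an event of probability $\delta/8$, every $\pi$ satisfies
$$\sum_t\psi(\eta X_t(\pi))\le\tfrac12\eta\varepsilon T+\ell\le\tfrac32\eta\varepsilon T.$$
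By Lemma 6(b) and a union bound, outside a further event of probability $\delta/8$, every $\pi$ satisfies
$$\sum_t\left(X_t(\pi)-\mathbb E_tX_t(\pi)\right)\le\tfrac52\varepsilon T.\tag{6}$$

For the lower deviation of $\pi^*$, let $\eta'=\min\{\eta,1/(2B)\}$. On $[0,1/2]$ we have $\psi(-y)\le y^2\le3\psi(y)$. By convexity, $\psi(\eta'X)/\eta'\le\psi(\eta X)/\eta$. Applying Lemma 6(b) to $-\eta'X_t(\pi^*)$ shows that, outside a further event of probability $\delta/8$,
$$\sum_t\left(\mathbb E_tX_t(\pi^*)-X_t(\pi^*)\right)\le\tfrac92\varepsilon T+\frac{\ell_0}{\eta'}\le\tfrac{11}2\varepsilon T.\tag{7}$$

By (3), $\mathbb E_t(X_t(\pi)+W_t(\pi))=\mathrm{acc}(\pi)-1/m$. Hence (5)–(7) show that the output is $110\varepsilon$-optimal. Replacing $\varepsilon$ by $\varepsilon/110$ changes $T$ by a constant factor, by concavity of the logarithm. ∎

## 7 Learning with sparse rewards

We return to the question of Erez and Koren (2025), now with an arbitrary family $A$ of at least two $L$-subsets of $[K]$. An outcome is a vector $r\in[0,1]^K$ with $\|r\|_1\le s$, where $s\ge1$. The score of $a$ is $r(a):=\sum_{y\in a}r_y$.

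Our results apply after dividing the scores by $\min\{s,L\}$. Below we use the original units, and write $D_s$ for the design constant. For every $s$, the space $V$ consists of all linear functions of the indicator vector of $a$.

**Corollary 9.**

*(a) For every family $A$, in the limit of Theorem 1,*
$$2D_1-o(1)\le\frac{\varepsilon^2\,T(N,\varepsilon,\delta)}{\ln N}\le2D_s+o(1),\qquad D_s\le4s\min\{s,L\}\,D_1.$$

*(b) Suppose that a group of permutations acts transitively on both $[K]$ and $A$. Suppose also that a uniform member of $A$ contains any two given items with probability at most $q$. Then, for $\delta\le1/2$,*
$$T(N,\varepsilon,\delta)=O\left(\left(\frac{sL+s^2Kq}{\varepsilon^2}+\frac{K\min\{s,L\}}{\varepsilon}\right)\ln\frac N\delta\right).$$

*(c) If $A=\{\{1,y\}:2\le y\le K\}$ with $K\ge3$, then $D_1=(K-2)/4$.*

Part (b) covers all $L$-subsets, with $q=L^2/K^2$. It also covers perfect matchings of a complete bipartite graph, with $Kq\le2$. Part (c) shows that sparsity alone does not remove the factor $K$.

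*Proof.* (a) The outcomes $0,e_1,\dots,e_K$ form a binary model. Its design constant is $D_1$, because $(r(a)-c(a))^2$ is convex in $r$. Theorem 1 gives both bounds on $T$.

Fix a design for $s=1$, and let $\gamma=\max_y\Pr_{a\sim\lambda}(y\in a)$. Averaging over the outcomes $0$ and $e_y$ shows that $\sigma^2\ge\gamma/4$. For general $s$, keep $\lambda$ and $u$, and take $c=0$. Then $G$ is unchanged, and $\mathbb E_\lambda r(a)^2\le\min\{s,L\}\,s\gamma$.

(b) Take $\lambda$ uniform, $c=0$ and $u=0$. The quantity $\phi(b)^\top M^{-1}\phi(b)$ has average $d$ and is constant by transitivity. Hence $\|k\|_\infty=G=d\le K$. Expanding $r(a)^2$ gives $\sigma^2\le sL/K+s^2q$. Apply Theorem 5 with $\alpha=1/2$.

(c) Here $\gamma=1$, so $\sigma^2\ge1/4$, with equality for $c\equiv1/2$. We have $V=\mathbb R^A$ and may use the standard basis. Averaging over uniform $b$ gives
$$G\ge\frac1{|A|}\left(1-\frac1{|A|}\right)\sum_a\frac1{\lambda_a}\ge|A|-1=K-2,$$
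with equality for uniform $\lambda$ and $u=\lambda$. ∎

## 8 Information theoretic lower bounds

All our lower bounds use the same class. The input $x\in A^N$ has independent coordinates with law $\nu$, and $\pi_j(x)=x_j$. Under hypothesis $j$, the distribution of the outcome depends only on $x_j$. Let $Q_{a,b}$ be the law of the score of $a$ when $x_j=b$. For reference laws $Q_a$ and $\beta>0$, define
$$f(a,b):=\sum_y Q_{a,b}(y)^{1+\beta}Q_a(y)^{-\beta}-1\ge0.$$

The learner sees $x$ before it queries. The next lemma shows that this is of little use until some hypothesis has become much more likely than the rest.

**Lemma 10 (Appendix C).** *Suppose that $f\le F$ and that $\mathbb E_{b\sim\nu}f(a,b)\le\kappa$ for all $a$. For $U>1$, let $\Delta=F\sqrt{U^{1+\beta}\ln|A|/N}$. If a learner outputs a set $J$ of at most $r$ indices after $T$ rounds, then*
$$\frac1N\sum_{j=1}^N\Pr\nolimits_j(j\in J)\le\frac{rU}N+U^{-\beta}\exp\left(T\min\{F,\kappa+\Delta\}\right).$$

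### 8.1 The exact constant

**Theorem 11.** *If a model has a perturbation of strength $\tau>0$, then, in the limit of Theorem 1,*
$$T(N,\varepsilon,\delta)\ge(2\tau^2-o(1))\frac{\ln N}{\varepsilon^2}.$$

*Proof.* Fix $\beta\in(0,1)$, and let $Q_{a,b}=(1+t\zeta_{a,b})Q_a$ with $t=(1+\beta)\varepsilon/\tau$. Under hypothesis $j$, (1) shows that $\pi_j$ beats every other predictor by $t\tau>\varepsilon$. A successful learner therefore identifies $j$.

By Taylor's theorem and (1), we may take
$$F=O(t^2),\qquad\kappa=\tfrac12\beta(1+\beta)t^2+O(t^3).$$
With $U=N^{1-\beta}$, we have $\Delta=O(t^2N^{-\beta^2/2})=o(t^2)$. Lemma 10 gives
$$1-\delta\le N^{-\beta}+\exp\left(\left(\tfrac12\beta(1+\beta)+o(1)\right)t^2T-\beta(1-\beta)\ln N\right).$$
Hence
$$T\ge\left(\frac{2\tau^2(1-\beta)}{(1+\beta)^3}-o(1)\right)\frac{\ln N}{\varepsilon^2}.$$
Since $\beta$ can be arbitrarily small, the theorem follows. ∎

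*Proof of Theorem 1.* The upper bound was proved in Section 5. For binary models, combine Lemma 4 with Theorem 11. For symmetric models, Lemma 2 gives $D\le\|a\|^2\|z\|^2$, while Theorem 11 gives a lower bound with constant $2\|a\|^2\|z\|^2$. The upper bound forces equality. ∎

For symmetric models, the lower bound also holds when the output $\hat\pi$ may lie outside $\Pi$. Let $\xi_b(a)=\mathbb E_{Q_a}[R\zeta_{a,b}]$, which has mean zero and second moment at most one under $b\sim\nu$. Under hypothesis $j$, the accuracy of $\hat\pi$ is $c+t\,\mathbb E\xi_{x_j}(\hat\pi(x))$. If $\hat\pi$ is $\varepsilon$-optimal for every $j\in J$, then
$$\frac{\beta\tau}{1+\beta}|J|\le\mathbb E\max_a\sum_{j\in J}\xi_{x_j}(a)\le\sqrt{|A||J|}.$$
Thus $|J|=O(1)$, and the proof of Theorem 11 applies with $r=O(1)$.

### 8.2 Hamming scores

**Theorem 12.** *In the Hamming model, if $N\ge m^8$, $\varepsilon\le1/16$ and $\delta\le1/2$, then*
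$$T(N,\varepsilon,\delta)=\Omega\left(\frac{m\ln N}{n\varepsilon\ln(1+\varepsilon m/n)}\right).$$
*This holds even if the output may lie outside $\Pi$.*

For constant $\delta$ this matches Theorem 7, since $\ln N\ge\ln(1+\varepsilon m/n)$.

*Proof.* Let $\theta=8\varepsilon$ and $\rho=n/m$. In both constructions below, under hypothesis $j$, every predictor $\hat\pi$ satisfies
$$\mathrm{acc}(\pi_j)-\mathrm{acc}(\hat\pi)\ge\theta\left(1-\mathbb E\,h(\hat\pi(x),x_j)\right).$$
An $\varepsilon$-optimal predictor therefore has $\mathbb E\,h(\hat\pi(x),x_j)\ge7/8$. As $\mathbb E\,h(x_i,x_j)\le1/2$ for $i\ne j$, the triangle inequality shows that this holds for at most one index. We may thus use Lemma 10 with $r=1$.

*Case $\varepsilon<\rho$.* The claimed bound is of order $\ln N/\varepsilon^2$. Let $\nu$ be uniform on two constant sequences. The outcome is $x_j$ with probability $(1+\theta)/2$, and is the other sequence otherwise. Let $Q_a$ be the law of the score when $\theta=0$.

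For $\beta=1$, data processing gives $f\le\theta^2$. Take $U=\sqrt N$. If $T\le\ln N/(4\theta^2)$, the average success probability is at most $N^{-1/2}+N^{-1/4}<1/2$.

*Case $\varepsilon\ge\rho$.* Let $\nu$ be uniform on $[m]^n$. The outcome is $x_j$ with probability $\theta$, and is uniform otherwise. Identify each score with its match count, and let $P=\mathrm{Bin}(n,1/m)$. With $i=H(a,b)$,
$$Q_{a,b}=(1-\theta)P+\theta\delta_i .$$
Under $b\sim\nu$, the index $i$ has law $P$. Choose
$$Q_a=(1-\theta)P+\theta S,\qquad S(0)=1-\rho,\quad S(1)=\dots=S(n)=1/m,$$
and let $\beta=1/\ln(2\theta/\rho)$. Since $16\le2\theta/\rho\le m$, we have $1/\ln m\le\beta\le1/2$.

If $i=0$, joint convexity of $(p,q)\mapsto p^{1+\beta}q^{-\beta}$ gives
$$f\le\theta\left((1-\rho)^{-\beta}-1\right)\le\theta\rho.$$
If $i\ge1$, then $Q_{a,b}\le Q_a$ away from $i$, and $Q_{a,b}(i)\le\rho+\theta\le2\theta$. Hence
$$f\le2\theta\left[\left(1+\frac{\theta}{Q_a(i)}\right)^\beta-1\right]\le2\theta\left(\frac\theta{Q_a(i)}\right)^\beta .$$
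Since $Q_a(i)\ge\theta/m$, we may take $F=2\theta\sqrt m$. Since $Q_a(i)\ge P(i)/2$, $P(i)\le\rho^i$ and $\rho\le1/16$,
$$\mathbb E_{b\sim\nu}f(a,b)\le\theta\rho+2\theta(2\theta)^\beta\sum_{i\ge1}\rho^{i(1-\beta)}\le\theta\rho\left(1+\tfrac83e\right)\le9\theta\rho.$$

Take $U=N^{1/3}$. Then $U^{1+\beta}/N\le m^{-4}$, so
$$\Delta\le\frac{2\theta\sqrt{mn\ln m}}{m^2}\le2\theta\rho.$$
If $T\le\beta\ln N/(66\theta\rho)$, the average success probability is at most
$$N^{-2/3}+e^{-\beta\ln N/6}\le\tfrac1{16}+e^{-4/3}<\tfrac12.$$
Finally, $1/\beta=\ln(16\varepsilon/\rho)\le4\ln(1+\varepsilon/\rho)$, which gives the stated bound. ∎

## Appendix A. Moment bounds

### A.1 Proof of Lemma 6

For (a), consider $|\Pi|^{-1}\sum_\pi\exp\left(\sum_{t'\le t}Y_{t'}(\pi)\right)$. In round $t$ it is multiplied by $\sum_\pi w_t(\pi)e^{Y_t(\pi)}$, so its final expectation is at most $e^{\kappa T}$. By Markov's inequality, it is at most $e^{\kappa T}/\delta$ with probability at least $1-\delta$. This bounds each term of the sum.

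For (b), the product $\prod_t(1+Y_t)e^{-\mathbb E_tY_t}$ is a nonnegative supermartingale, since $1+y\le e^y$. Apply Markov's inequality and take logarithms. ∎

### A.2 Proof of Lemma 8

Let $I_i=\mathbb I\{a_i=b_i\}$ and $I'_i=\mathbb I\{a_i=z_i\}$. The product in the lemma equals $Y_0+Y_1+Y_2$, where
$$Y_0=\sum_iI_iI'_i,\qquad Y_1=\sum_i\left(\frac1{m^2}-\frac{I_i+I'_i}m\right),\qquad Y_2=\sum_{i\ne j}\left(I_i-\frac1m\right)\left(I'_j-\frac1m\right).$$
Its distance from $[0,1]$ is at most $(Y_0-1)_++|Y_1|+|Y_2|$.

The positions are independent, so $\mathbb E(Y_0-1)_+^2\le\mathbb E\,Y_0(Y_0-1)\le\rho^2$. Always $|Y_1|\le2\rho$. In $\mathbb EY_2^2$, the term indexed by $(i,j)$ is correlated only with those indexed by $(i,j)$ and $(j,i)$. Each such product has expectation at most $1/m^2$, so $\mathbb EY_2^2\le2\rho^2$.

By Minkowski's inequality, the second moment of the distance is at most $(3+\sqrt2)^2\rho^2\le20\rho^2$. ∎

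## Appendix B. Proof of Lemma 4

We use the following form of Sion's (1958) theorem. For a continuous convex–concave function on a product of convex sets, one of which is compact, the infimum and supremum may be exchanged.

For $\omega\in(0,\infty)^A$, let $M_\omega=\sum_a\omega_a\phi(a)\phi(a)^\top$. Let $C_\nu$ be the covariance of $\phi(b)$ under $b\sim\nu$, and let $v_\theta(a)=\theta(a)(1-\theta(a))$ for $\theta\in\Theta$.

For a binary score with mean $\theta(a)$, the expectation of $(R-c(a))^2$ is affine in $\theta(a)$. Exchanging the minimum and maximum therefore gives, for each $\lambda$,
$$\min_c\sigma^2=\max_{\theta\in\Theta}\sum_a\lambda_av_\theta(a),\qquad\min_uG=\max_\nu\ \mathrm{tr}\left(C_\nu M_\lambda^{-1}\right).$$
Define
$$\Psi(\omega;\theta,\nu):=\sum_a\omega_av_\theta(a)+\mathrm{tr}\left(C_\nu M_\omega^{-1}\right).$$
Write $\omega$ as a multiple of a distribution. The AM–GM inequality then shows that $\max_{\theta,\nu}\Psi\ge2\sqrt D$ for every $\omega$. The function $\Psi$ is convex in $\omega$ and concave in $(\theta,\nu)$. Hence some pair $(\theta,\nu)$ satisfies $\Psi\ge2\sqrt D$ for all $\omega$.

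Fix a small $\eta_0>0$, and move $\theta$ a fraction $\eta_0$ of the way toward a point in the relative interior of $\Theta$. Then $\theta$ is in the relative interior. By concavity and nonnegativity, $\Psi\ge2(1-\eta_0)\sqrt D$ for all $\omega$.

If $v_\theta(a)=0$, coordinate $a$ is constant on $\Theta$. In that case $\phi(a)=0$, and $\Psi$ does not depend on $\omega_a$. In every other coordinate, $\Psi$ tends to infinity with $\omega_a$. Thus $\Psi(\cdot\,;\theta,\nu)$ has a minimizer $\omega$ on $[\eta_0,\infty)^A$. Put
$$\xi_b(a):=\left(\phi(b)-\mathbb E_\nu\phi\right)^\top M_\omega^{-1}\phi(a),\qquad\tau:=\mathrm{tr}\left(C_\nu M_\omega^{-1}\right).$$
Then $\xi_b\in V$, and direct computation gives
$$\mathbb E_{b\sim\nu}\xi_b=0,\qquad\mathbb E_{b\sim\nu}\xi_b(b)=\tau,\qquad\sum_a\omega_a\mathbb E_{b\sim\nu}\xi_b(a)^2=\tau.$$

At the minimizer,
$$\frac{\partial\Psi}{\partial\omega_a}=v_\theta(a)-\mathbb E_{b\sim\nu}\xi_b(a)^2\ge0,$$
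with equality whenever $\omega_a>\eta_0$. Multiplying by $\omega_a$ and summing gives $\sum_a\omega_av_\theta(a)\le\tau+\eta_0|A|$. Therefore
$$\tau\ge(1-\eta_0)\sqrt D-\eta_0|A|/2.$$

For small $t$, the function $\theta+t\xi_b$ lies in the relative interior of $\Theta$, so it is the mean score of a finite mixture of outcomes. Let $Q_a$ be Bernoulli with mean $\theta(a)$. Under this mixture, the score of $a$ has law $(1+t\zeta_{a,b})Q_a$, where
$$\zeta_{a,b}(R)=\frac{\xi_b(a)\,(R-\theta(a))}{v_\theta(a)},$$
and $\zeta_{a,b}=0$ when $v_\theta(a)=0$. For $v_\theta(a)>0$ we have $\mathbb E_{Q_a}\zeta_{a,b}^2=\xi_b(a)^2/v_\theta(a)$, and for every $a$ we have $\mathbb E_{Q_a}[R\zeta_{a,b}]=\xi_b(a)$. Hence (1) holds. Taking $\eta_0$ small enough proves the lemma. ∎

## Appendix C. Proof of Lemma 10

Let $\Pr_0$ be the law of the interaction, including the learner's randomness, when the score in round $t$ is drawn from $Q_{a_t}$. Let $\Lambda_j(t)$ be the likelihood ratio of $\Pr_j$ to $\Pr_0$ after $t$ rounds. Let $t_j$ be the first time that it exceeds $U$, and define
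$$\Phi_t:=\frac1N\sum_j\Lambda_j(\min\{t,t_j\})^{1+\beta}.$$

Condition on the first $t$ rounds, and let $W_j=\Lambda_j(t)^{1+\beta}\,\mathbb I\{t_j>t\}/N$. Then
$$\sum_jW_j\le\Phi_t,\qquad\|W\|_2^2\le\frac{U^{1+\beta}}N\,\Phi_t.$$
However the next query depends on the next input $x$, the expected increase of $\Phi$ under $\Pr_0$ is nonnegative and at most
$$\mathbb E_x\max_a\sum_jW_jf(a,x_j).$$
This quantity is at most $F\Phi_t$.

For each fixed $a$, the summands are independent and lie in $[0,W_jF]$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the quantity is also at most
$$\kappa\Phi_t+F\|W\|_2\sqrt{\ln|A|}\le\kappa\Phi_t+\Delta\sqrt{\Phi_t}.$$
Since $\mathbb E_0\Phi_t\ge\Phi_0=1$, Jensen's inequality gives $\mathbb E_0\sqrt{\Phi_t}\le\mathbb E_0\Phi_t$. By induction,
$$\mathbb E_0\Phi_T\le\exp\left(T\min\{F,\kappa+\Delta\}\right).$$

A change of measure now gives
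$$\frac1N\sum_j\Pr\nolimits_j(t_j\le T)=\frac1N\sum_j\mathbb E_0\left[\Lambda_j(t_j)\,\mathbb I\{t_j\le T\}\right]\le U^{-\beta}\,\mathbb E_0\Phi_T$$
and
$$\frac1N\sum_j\Pr\nolimits_j(j\in J,\ t_j>T)\le\frac UN\sum_j\Pr\nolimits_0(j\in J)\le\frac{rU}N.$$
Adding the two bounds proves the lemma. ∎
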